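# The Exact Threshold of Semidefinite Programming for a Hidden Community with Arbitrary Edge Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hajek, Wu and Xu analyzed a semidefinite program (SDP) for exactly recovering a community of size $K$ in an $n\times n$ matrix whose entries have law $P$ inside the community and $Q$ elsewhere. For Gaussian and Bernoulli entries they found that it is information-theoretically optimal precisely when $K=\omega(n/\log n)$, and they located its threshold up to constant factors. The program can be run on any entrywise transformation, or *score*, of the data. We determine what it can achieve for $K=n^{1-o(1)}$, with no regularity assumption on $P$, $Q$ or the score.

1. The threshold of the best score is given, with sharp constant, by a variational formula combining two Kullback–Leibler divergences and a $\chi^2$-divergence. Below it every score fails.
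2. For $K=\omega(n/\log n)$, a clipped log-likelihood ratio attains the information limit for all $P$ and $Q$.
3. The relaxation of maximum likelihood does not, even for communities of linear size. Its worst-case loss in this regime is exactly the factor $(5+2\sqrt6)/8$.

The main step in the lower bound is a doubly nonnegative matrix that makes the noise imitate a prescribed law in a $\chi^2$-ball around $Q$.

## 1 Introduction

### 1.1 Motivation and problem setup

Consider a complete graph with random edge labels, in which the labels inside an unknown set of $K$ vertices follow a different law from the rest. Bernoulli labels give the planted dense subgraph problem, and Gaussian labels give submatrix localization.

**Definition 1 (Hidden community model [4, 9]).** The community $C^*$ is a uniformly random $K$-subset of $[n]$. Given $C^*$, the labels $A_{ij}=A_{ji}$, $i<j$, are independent elements of a measurable space $\mathcal X$. They have law $P$ when $i,j\in C^*$ and law $Q$ otherwise. The known parameters $K,P,Q$ may depend on $n$.

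For communities of linear size, an SDP relaxation of the maximum likelihood estimator (MLE) attains the exact recovery threshold in the Bernoulli case [8]. Hajek, Wu and Xu [9] formulated this SDP for general $P,Q$ and a general score, and proved one sufficient and one necessary condition for its success. They evaluated the conditions for Gaussian and Bernoulli labels, assuming a bounded log-likelihood ratio in the Bernoulli comparison with the information limit. In both cases the SDP is optimal for $K=\omega(n/\log n)$, loses a constant factor for $K=\Theta(n/\log n)$, and loses an unbounded factor below that.

This leaves the constants undetermined. It also leaves open whether the trichotomy belongs to the SDP or to these two examples, and whether another score could do better. We therefore ask:

> *Given arbitrary $P$ and $Q$, when does some score make the SDP recover the community?*

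### 1.2 Main results

Let $\rho=K\log n/n$, and let $\Gamma$ be $K/\log n$ times the Chernoff information of $P$ and $Q$. Exact recovery is impossible when $\Gamma<1$. We define a second quantity $\Lambda\le\Gamma$ in (2) and prove the following.

- Some score succeeds if $\Lambda>1$, and every score fails if $\Lambda<1$ (Theorems 1 and 2).
- The loss $\Gamma/\Lambda$ never exceeds $(1+2/\sqrt\rho)^2$. For bounded log-likelihood ratios it is at least $(1+c/\sqrt\rho)^2$, so no score moves the barrier at $n/\log n$ (Corollary 1).
- If $\rho\to\infty$, the relaxation of the MLE succeeds whenever $\Gamma>(5+2\sqrt6)/8\approx1.237$. An example shows that this constant cannot be lowered. Clipping the score lowers it to $1$ (Theorems 3 and 4).

Evaluating $\Lambda$ closes the Gaussian and Bernoulli gaps of [9] at $K=\Theta(n/\log n)$. It also shows that the SDP can be exactly optimal at that scale: for a planted independent set, this happens if and only if $\rho\ge4$.

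The closest later work is by Guo, Fang and Lu [7], who found the sharp tightness boundary of a different SDP, for the Bernoulli block model with logarithmically many communities. Gaussian communities of linear size are treated in [13], and a failure of SDP in an asymmetric block model is shown in [6]. These papers fix a family of laws and an objective. We know of no earlier sharp threshold for general laws, or of a sharp converse valid for all scores. The information limit was found in [10] under a regularity assumption.

Several ingredients come from earlier work. The dual certificate and the three-part perturbation of the true solution are from [9]. So is the idea of weighting primal entries by a likelihood ratio. We add to that construction a polynomial in non-backtracking matrices, a device used for the Lovász theta function in [2]. That entrywise nonnegativity need not lower an SDP value below the spectral edge was shown for Gaussian matrices in [1]. Monotonicity of SDP recovery goes back to [5], clipped likelihood ratios to [11], and optimized entrywise transformations appear in [4, 14].

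### 1.3 Notation

We write $Pf=\int f\,dP$, $\mathrm{sd}_Q$ for the standard deviation under $Q$, and $\|\cdot\|_1$ for the total variation norm. The Kullback–Leibler divergence is $D$, and $\chi(R\|Q)=\mathrm{sd}_Q(dR/dQ)$. The log-likelihood ratio is $\ell=\log(dP/dQ)\in[-\infty,\infty]$.

The identity and all-one matrices are $\mathbf I$ and $\mathbf J$, and $\mathbf e_i$ is a coordinate vector. Spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. "With high probability" (w.h.p.) means with probability tending to one. Throughout,
$$v=\frac{\log n}{K},\qquad \delta=\frac{2\sqrt n}{K},\qquad\text{so that}\quad \delta^2=\frac{4v}{\rho}.$$

## 2 Semidefinite programming relaxations

A *score* is a measurable function $f:\mathcal X\to\mathbb R$, which may depend on $n,K,P,Q$. Let $L=f(A)$ have off-diagonal entries $f(A_{ij})$ and zero diagonal. The program of [9] is
$$\max_Z\ \langle L,Z\rangle\quad\text{s.t.}\quad Z\succeq0,\quad Z\ge0,\quad Z_{ii}\le1,\quad \operatorname{Tr}Z=K,\quad\langle\mathbf J,Z\rangle=K^2.\tag{1}$$

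Let $\xi$ be the indicator of $C^*$ and $Z^*=\xi\xi^\top$. We say that $f$ *succeeds* if $Z^*$ is the unique maximizer of (1), and *fails* otherwise. Increasing affine transformations of $f$ do not change the maximizers. The choice $f=\ell$ is the relaxation of the MLE. We write $e(i)=\sum_{l\in C^*}L_{il}$.

The following is assumed in all results.

**Assumption 1.** $K=n^{1-o(1)}$ and $K\le n/2$.

## 3 Analysis of SDP in the general model

Define
$$\Lambda=\inf_{r,Q',R}\ \max\left\{\frac{D\big((1-r)Q'+rR\,\|\,P\big)}{v},\ \frac{D(Q'\|Q)}{v},\ \frac{r^2\chi^2(R\|Q)}{\delta^2}\right\},\tag{2}$$
where $r\in[0,1]$ and $Q',R$ are probability measures. Equivalently, $\Lambda$ is the infimum of the levels $\theta$ at which the following sets meet:
$$\mathcal P_\theta=\{P':D(P'\|P)\le\theta v\},$$
$$\mathcal Q_\theta=\{(1-r)Q'+rR:\ D(Q'\|Q)\le\theta v,\ \ r\chi(R\|Q)\le\sqrt\theta\,\delta\}.$$
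Both sets are convex. For the second, note that $r\chi(R\|Q)$ is the standard deviation of the density of $rR$.

**Theorem 1 (Sufficient condition).** *If $\liminf\Lambda>1$, there are bounded scores $f$, with $Pf>Qf$, that succeed with high probability.*

The score is a linear functional separating the two sets. The proof does not bound the noise by $\|L-\mathbb EL\|$, as [9] does, because that bound can lose a constant factor. It first raises the most negative entries outside the community, which reduces their variance.

**Theorem 2 (Necessary condition).** *If $\limsup\Lambda<1$, then $\sup_f\mathbb P\{f\text{ succeeds}\}\to0$, where the supremum is over all scores.*

To interpret (2), suppose all three terms are below one. The first provides a community vertex whose edges into $C^*$ look like samples from $(1-r)Q'+rR$. The second provides an outside vertex whose edges into $C^*$ look like samples from $Q'$. The third provides a doubly nonnegative matrix on the outside vertices, of trace below one and mass about $rK$, under whose weights the labels look like samples from $R$. Moving weight from the first object to the other two leaves the weighted distribution of labels unchanged, so no score can penalize the move.

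### 3.1 Comparison to the information-theoretic limits

With $p,q$ the densities of $P,Q$, the Chernoff information has the two standard expressions
$$\mathrm{Ch}(P,Q)=\sup_{0<\alpha<1}\Big(-\log\int p^\alpha q^{1-\alpha}\Big)=\inf_T\max\{D(T\|P),D(T\|Q)\}.$$
Thus $\Gamma=\mathrm{Ch}(P,Q)/v$ is (2) restricted to $r=0$.

For Gaussian labels or bounded $\ell$, the information limit under Assumption 1 is $\Gamma=1$ [10]. The converse needs no regularity: if $\limsup\Gamma<1$, every estimator errs with probability at least $1/2-o(1)$ (Remark 1).

**Corollary 1.** *For all $P$ and $Q$,*
$$\Lambda\le\Gamma\le\Big(1+\frac2{\sqrt\rho}\Big)^2\Lambda,\qquad \Lambda\le\frac{K^2\chi^2(P\|Q)}{4n}.$$
*If $|\ell|\le M$, then also $\Gamma\ge(1+c_M/\sqrt\rho)^2\Lambda$, where $c_M>0$ depends only on $M$.*

Hence, with the best score, the positive findings of [9] hold for every pair of laws. The negative findings hold for every score whenever $\ell$ is bounded.

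## 4 Relaxation of the maximum likelihood estimator

For $K=\omega(n/\log n)$, one might expect the score $\ell$ itself to be optimal. Put
$$\gamma^*=\frac{5+2\sqrt6}{8},$$
the positive solution of $8(\gamma-\sqrt\gamma)=1$.

**Theorem 3 (Sufficient conditions for likelihood scores).** *Let $\rho\to\infty$.*

*(a) If $\liminf\Gamma>1$, then $\ell$ clipped to $[-\rho^{1/4},\rho^{1/4}]$ succeeds with high probability.*

*(b) If $P$ and $Q$ are mutually absolutely continuous and $\liminf\Gamma>\gamma^*$, then $\ell$ succeeds with high probability.*

**Theorem 4 (Optimality of $\gamma^*$).** *Fix $0<\gamma<\gamma^*$ and let $\mu=\sqrt{8\gamma v}$. On $\mathbb R\cup\{\star\}$, let $P$ give $\star$ probability $1/n$ and otherwise be $\mathcal N(\mu,1)$. Let $Q$ give $\star$ probability $n^{-2}\log n$ and otherwise be $\mathcal N(0,1)$. Then $\Gamma\to\gamma$, and with high probability $Z^*$ is not a maximizer of (1) for $f=\ell$.*

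For example, take $K=n/2$ and $\gamma=1.2$. The relaxation of the MLE fails, while the same program with a clipped objective succeeds.

## 5 Submatrix localization and planted subgraphs

**Corollary 2 (Gaussian case).** *Let $P=\mathcal N(\mu,1)$ and $Q=\mathcal N(0,1)$, and fix $\epsilon>0$. If*
$$0<K\mu\le(1-\epsilon)\big(\sqrt{8K\log n}+2\sqrt n\big),$$
*then every score fails with high probability.*

This matches the sufficient condition of [9, Theorem 3]. The necessary condition in [9] has $\sqrt n/2$ in place of $2\sqrt n$ and concerns only the linear score.

For Bernoulli labels, fix $\rho,b>0$ and $a\ge0$ with $a\neq b$. Let $P$ and $Q$ have means $a\log^2n/n$ and $b\log^2n/n$. Put $I(x,y)=x-y\log(ex/y)$. For $a>0$, let $\gamma_1$ be the endpoint of $\{y\ge0:\rho I(a,y)\le1\}$ in the direction of $b$. Let $\gamma_2$ be the endpoint of $\{y\ge0:\rho I(b,y)\le1\}$ in the direction of $a$.

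**Corollary 3 (Bernoulli case).** *Take $L=A$ if $a>b$ and $L=-A$ if $a<b$. The SDP succeeds with high probability under the condition below, and fails with high probability under the reverse strict inequality.*

| Parameters | Condition |
|---|---|
| $a>b$ | $\rho(\gamma_1-\gamma_2)>2\sqrt b$ |
| $0<a<b$ | $\rho(\gamma_2-\gamma_1)>2\sqrt b\cdot\gamma_2/b$ |
| $a=0$ | $\rho b\,\min\{1,\rho/4\}>1$ |

In the first row, [9, Corollary 1] had placed the constant between $1/4$ and $4$. In the second row $\gamma_2<b$, so the SDP needs less margin than the spectral norm of the noise. In the third row $\Gamma\to\rho b$, so the SDP is optimal exactly when $\rho\ge4$. Letting $\rho\to0$ in that row shows that the constant $2$ in Corollary 1 cannot be reduced.

## 6 Discussions

The results separate two obstacles. One is the bulk of the noise, measured by the $\chi^2$ term in (2). It matters when $K=O(n/\log n)$, and for bounded $\ell$ no score removes it. The other is a few very large entries of the objective. It can matter even when $K$ is linear in $n$, and clipping removes it.

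Our lower bounds concern the event that (1) returns $Z^*$, and do not rule out recovery by post-processing its solution. We do not treat the boundary case $\Lambda\to1$, or communities of size $n^{1-\Omega(1)}$.

## 7 Proofs

It suffices to prove each limit along some further subsequence of any given subsequence, and we pass to subsequences freely.

Both directions use a stability property of (2). A *configuration at level $\theta$* is a sequence $(P',Q',R,r)$ such that, with $T=(1-r)Q'+rR$,
$$D(P'\|P),\,D(Q'\|Q)\le(\theta+o(1))v,\qquad r^2\chi^2(R\|Q)\le(\theta+o(1))\delta^2,\qquad\|P'-T\|_1=o(v).$$
It is *regular* if one of the following holds:

- $r=0$;
- $\rho=O(1)$ and $r=1$;
- $\rho=O(1)$, $r=\Omega(1/\log n)$ and $1-r=\Omega(1)$.

To *trim* a configuration is to remove submeasures of mass $o(v)$ from $P'$, $(1-r)Q'$ and $rR$, and then rescale $P'$ and $T$ to have mass one.

**Lemma 1.** *If a configuration at level $\theta$ exists, then a regular one exists along a subsequence. Trimming a regular configuration gives a regular configuration at the same level.*

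The proof is in Appendix B.

### 7.1 Sufficient conditions

We combine the dual certificate of [9] with monotonicity.

**Lemma 2.** *Let $L'$ be symmetric with zero diagonal, with $L'\le L$ on $C^*\times C^*$ and $L'\ge L$ elsewhere. Put $e'(i)=\sum_{l\in C^*}L'_{il}$. Suppose that for some $\lambda$,*
$$\max_{j\notin C^*}e'(j)\le K\lambda,\qquad\min_{i\in C^*}e'(i)-K\lambda>\max_{x\perp\xi,\ \|x\|=1}x^\top(L'-\lambda\mathbf J)x.$$
*Then $Z^*$ is the unique maximizer of (1).*

*Proof.* Let $e_0=\min_{i\in C^*}e'(i)$. Let $D_0$ be diagonal, with entries $e'(i)-e_0$ on $C^*$ and zero elsewhere. Let $b_j=\lambda-e'(j)/K$ off $C^*$ and $b_j=0$ on $C^*$. Put
$$B=b\xi^\top+\xi b^\top,\qquad S=D_0-B-L'+(e_0-K\lambda)\mathbf I+\lambda\mathbf J.$$
Then $D_0,B\ge0$, $S\xi=0$, and $S$ is positive definite on $\xi^\perp$. A feasible $Z$ has entries in $[0,1]$, so
$$\langle L,Z^*-Z\rangle\ge\langle L',Z^*-Z\rangle=\langle D_0,Z^*-Z\rangle+\langle B,Z\rangle+\langle S,Z\rangle.$$
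All three terms are nonnegative. The last vanishes only if $Z$ is a multiple of $Z^*$, and then the trace constraint gives $Z=Z^*$. ∎

We also use the following observation. If the off-diagonal entries of a zero-diagonal matrix $\widetilde L$ have mean $m_1$ inside $C^*$ and $m_0\le\lambda$ elsewhere, then
$$x^\top(\mathbb E\widetilde L-\lambda\mathbf J)x\le\max(|m_0|,|m_1|)\quad\text{for unit }x\perp\xi.\tag{3}$$

#### 7.1.1 Likelihood scores

*Proof of Theorem 3.* Let $G(\alpha)=1-\int p^\alpha q^{1-\alpha}$, a nonnegative concave function on $(0,1)$. Put
$$G^*=\sup G=1-e^{-\mathrm{Ch}(P,Q)},\qquad\Sigma=KG^*,\qquad M=\rho^{1/4}.$$
Since $v\to0$, $\liminf\Sigma/\log n$ exceeds $1$ in (a) and $\gamma^*$ in (b).

In (a) take $L'=L$. In (b) let $L'$ have entries $\min(\ell,M)$ inside $C^*$ and $\max(\ell,-M)$ elsewhere. Write $Y_1$ for an inside entry of $L'$ and $Y_0$ for any other off-diagonal entry.

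Both $Q(e^{\ell/2}-1)^2$ and $P(e^{-\ell/2}-1)^2$ are at most $2G(1/2)\le2G^*$. Hence $Q\{\ell<-M\}$ and $P\{\ell>M\}$ are $O(G^*)$, and for $Y\in\{Y_0,Y_1\}$,
$$\mathbb EY^2=O(M^2G^*),\qquad\mathbb E\big[e^{|Y|};\,|Y|>M\big]=O(G^*).\tag{4}$$
It also follows that, uniformly for $\alpha$ in compact subsets of $(0,1)$,
$$\mathbb Ee^{\alpha Y_0},\ \ \mathbb Ee^{-(1-\alpha)Y_1}\ \le\ 1-G(\alpha)+o(G^*).$$

*The margin.* Let $\alpha_-,\alpha_+$ be bounded away from $0$ and $1$. Chernoff and union bounds give, w.h.p.,
$$\max_{j\notin C^*}e'(j)\le K\lambda:=\frac{\log n-KG(\alpha_-)}{\alpha_-}+o(\Sigma),\qquad\min_{i\in C^*}e'(i)-K\lambda\ge(\mathcal M-o(1))\Sigma.$$
Here, with $\bar G=G/G^*$ and $u=\log n/\Sigma$,
$$\mathcal M=\frac{\bar G(\alpha_+)-u}{1-\alpha_+}+\frac{\bar G(\alpha_-)-u}{\alpha_-}.$$
By Jensen's inequality, the $o(\Sigma)$ term can be chosen so that $\mathbb EY_0\le\lambda$. The right side of (3) is $O(M)=o(\Sigma)$. It therefore remains to compare $\mathcal M\Sigma$ with $\|L'-\mathbb EL'\|$.

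*The noise.* Put $\tau=\Sigma^{1/3}\ge M$. By (4) and Lemma 7 in Appendix A, the entries with $|Y|\le\tau$ form a matrix whose centered norm is
$$O\big(M\sqrt{nG^*}+\tau\sqrt{\log n}\big)=o(\Sigma),$$
because $\sqrt{nG^*}\le\Sigma/\sqrt\rho$.

In (a) there are no other entries. For small fixed $\eta>0$, concavity gives $\alpha\in[\eta,1-\eta]$ with $\bar G(\alpha)\ge1-\eta$. Taking $\alpha_\pm=\alpha$ keeps $\mathcal M$ bounded away from zero. This proves (a).

In (b), call an edge *heavy* if $|Y|>\tau$. For fixed small $\eta>0$, let $\zeta=\max_Y\mathbb E[e^{(1-\eta)|Y|};|Y|>\tau]$. By (4), $\zeta=O(G^*e^{-\eta\tau})$. As $nG^*\le\tau^6$, we have $n\zeta\to0$.

The complete graph has at most $n(2en)^k$ connected subgraphs with $k$ edges. Summing over connected graphs $F$ made of heavy edges,
$$\mathbb E\sum_F\exp\Big((1-\eta)\sum_{ij\in F}|L'_{ij}|\Big)\le n\sum_{k\ge1}(2en\zeta)^k=o(n).$$
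So w.h.p. every component of heavy edges has total absolute weight at most $\log n/(1-\eta)$. This bounds the norm of the heavy part, and its expectation has norm $O(n\zeta)=o(1)$. Since $\eta$ is arbitrary,
$$\|L'-\mathbb EL'\|\le(u+o_P(1))\Sigma.$$

*The constant.* Let $w=5-2\sqrt6$, so that $(1-w)^2=8w=1/\gamma^*$. We have $\limsup u<8w$, and it suffices to choose $\alpha_\pm$ with $\mathcal M\ge8w$. Let $a$ maximize $G$, and put $b=1-a$ and $z=1/(ab)\ge4$.

If $a<0.1$, then $\bar G(0.1)\ge0.9$. Taking $\alpha_\pm=0.1$ gives $\mathcal M\ge(0.9-8w)/0.09>8w$. The case $a>0.9$ is symmetric.

Otherwise $wz<2$. The function $h(\alpha)=\bar G(\alpha)/(\alpha(1-\alpha))$ is convex. To see this, put $x=\ell$ in the identity
$$\frac{\alpha e^x+1-\alpha-e^{\alpha x}}{\alpha(1-\alpha)}=x^2\iint_{s,t\ge0,\ s+t\le1}e^{(s+t\alpha)x}\,ds\,dt$$
and integrate against $Q$. Moreover $h(a)=z$ and $h'(a)=z^2(a-b)$.

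Take $\alpha_+=a+bw$ and $\alpha_-=a-aw$. Bounding $h$ by its tangent at $a$, and using $u\le(1-w)^2$ and $(a-b)^2=1-4/z$, we get
$$\begin{aligned}\mathcal M&\ge\alpha_+h(\alpha_+)+(1-\alpha_-)h(\alpha_-)-(1-w)z\\&\ge2wz-w^2z^2(a-b)^2\\&=8w+w(z-4)(2-wz)\ \ge\ 8w.\qquad∎\end{aligned}$$

#### 7.1.2 General case

For a score with $|f|\le1$, write
$$x_\theta=\inf_{P'\in\mathcal P_\theta}P'f,\qquad y_\theta=\sup_{D(Q'\|Q)\le\theta v}Q'f,\qquad z_\theta=\sup_{T\in\mathcal Q_\theta}Tf.$$

**Lemma 3.** *There is $t\in[-1,1]$ such that $\tilde f=\max(f,t)$ satisfies*
$$Q\tilde f\ge y_\theta,\qquad z_\theta\ge Q\tilde f+\sqrt\theta\,\delta\,\mathrm{sd}_Q(\tilde f).$$

*Proof.* Let $t^*$ be the $Q$-essential supremum of $f$. If $z_\theta=t^*$, take $t=t^*$.

Otherwise $Qf\le y_\theta\le z_\theta<t^*$, and some $t_0\in[-1,t^*)$ has $Q\max(f,t_0)=y_\theta$. For $t\in[t_0,t^*)$ the function $(f-t)_+$ is not $Q$-almost surely constant. Put
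$$h_t=\frac{\sqrt\theta\,\delta\,(f-t)_+}{\mathrm{sd}_Q((f-t)_+)},\qquad r_t=Qh_t.$$
Suppose $r_t>1$ for all such $t$. Then the law with density $h_t/r_t$ lies in $\mathcal Q_\theta$ and gives $f$ mean at least $t$. This forces $z_\theta=t^*$, which we excluded.

By continuity, we can therefore choose $t$ so that either $t=t_0$ and $r_t\le1$, or $r_t=1$. Using $h_t$ as the density of $rR$ gives
$$z_\theta\ge(1-r_t)y_\theta+Q(h_tf)=(1-r_t)y_\theta+r_tQ\tilde f+\sqrt\theta\,\delta\,\mathrm{sd}_Q(\tilde f).$$
In both cases the first two terms sum to $Q\tilde f$. ∎

*Proof of Theorem 1.* If $\rho\to\infty$, apply Theorem 3(a), since $\Gamma\ge\Lambda$. So assume $\rho=O(1)$, and fix $1<\theta'<\theta<\liminf\Lambda$.

*The score.* The $\|\cdot\|_1$-distance between $\mathcal P_\theta$ and $\mathcal Q_\theta$ is at least $cv$ for a constant $c>0$. Otherwise Lemma 1 gives a regular configuration at level $\theta$ along a subsequence. Trimming $P'$ and $T$ down to their minimum $P'\wedge T$ would make them equal, and so give $\Lambda\le\theta+o(1)$.

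The Hahn–Banach theorem in $L^1(P+Q)$ now gives $f$ with $|f|\le1$ and $x_\theta\ge z_\theta+cv$. In particular $Pf>Qf$. Take $\tilde f$ from Lemma 3, and put $\sigma=\mathrm{sd}_Q(\tilde f)$ and $\sigma_1=\mathrm{sd}_P(f)$. Then
$$Kx_\theta\ge KQ\tilde f+2\sqrt{\theta n}\,\sigma+c\log n.\tag{5}$$
For a small fixed $\eta>0$, set
$$\Sigma=\log n+\sqrt n\,\sigma,\qquad K\lambda=KQ\tilde f+\eta\Sigma.$$

*The margin.* For $k$ independent samples from $Q$, the average of $f$ exceeds $y$ with probability at most $\exp(-k\inf\{D(Q'\|Q):Q'f>y\})$ [3]. With the analogous bound under $P$, this gives, w.h.p.,
$$\max_{j\notin C^*}e(j)\le Ky_\theta\le K\lambda,\qquad\min_{i\in C^*}e(i)\ge(K-1)x_{\theta'}.\tag{6}$$

We claim that $K(x_{\theta'}-x_\theta)\ge3\sqrt K\sigma_1-o(\log n)$. This is immediate if $K\sigma_1^2\le\log^{3/2}n$. Otherwise $s=\sqrt{2\theta v}/\sigma_1\to0$, and
$$Pf-x_\theta=(1+o(1))\,\sigma_1\sqrt{2\theta v}.$$
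The lower bound here comes from the density $1-(1-o(1))s(f-Pf)$. The upper bound comes from $s(Pf-P'f)\le D(P'\|P)+\log Pe^{-s(f-Pf)}$. The same formula holds for $\theta'$, so $K(x_{\theta'}-x_\theta)=\Omega(\sigma_1\sqrt{K\log n})$, proving the claim. With (5) and (6),
$$\min_{i\in C^*}e(i)-K\lambda\ge(2\sqrt\theta-\eta)\sqrt n\,\sigma+3\sqrt K\sigma_1+(c-\eta-o(1))\log n.\tag{7}$$

*The noise.* Let $\widetilde L$ use $f$ inside $C^*$ and $\tilde f$ elsewhere. By Lemma 7, w.h.p.
$$\|\widetilde L-\mathbb E\widetilde L\|\le(2+\eta)(\sqrt n\,\sigma+\sqrt K\sigma_1)+O(\sqrt{\log n}).\tag{8}$$

Some sums $\tilde e(j)=\sum_{i\in C^*}\widetilde L_{ij}$, $j\notin C^*$, may now exceed $K\lambda$, and we lower those columns again. Since $K\sigma^2+\Sigma=O(\Sigma^2/\log n)$, Bernstein's inequality gives a constant $c_1>0$ with
$$\mathbb P\{\tilde e(j)>KQ\tilde f+s\Sigma\}\le n^{-c_1\min(s,s^2)}\qquad(s>0).\tag{9}$$
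Fix a large constant $C_1$. Let $d_j\in\mathbb R^{C^*}$ be the nonnegative multiple of $((\tilde f-f)(A_{ij}))_{i\in C^*}$ whose entries sum to
$$\min\{(\tilde e(j)-K\lambda)_+,\ \ \tilde e(j)-e(j),\ \ C_1\Sigma\}.$$
By (6) and (9), w.h.p. the first term is the minimum for every $j$. Subtract $d_j$ from row and column $j$ of $\widetilde L$ to obtain $L'$. Then $L'=L$ inside $C^*$, $L'\ge L$ elsewhere, and $e'(j)\le K\lambda$.

The vectors $d_j$ are independent and have exchangeable coordinates in $[0,2]$. They satisfy $\|d_j\|^2\le2C_1\Sigma$, and by (9) each is nonzero with probability $n^{-\Omega(1)}$.

Let $\Pi$ project $\mathbb R^{C^*}$ onto the vectors with sum zero. By exchangeability, $\mathbb E[\Pi d_jd_j^\top\Pi]$ is a multiple of $\Pi$. Comparing traces gives
$$\Big\|\sum_j\mathbb E[\Pi d_jd_j^\top\Pi]\Big\|\le\frac{n}{K-1}\cdot2C_1\Sigma\cdot n^{-\Omega(1)}=\Sigma\,n^{-\Omega(1)}.$$
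Lemma 8 then gives $\|\sum_j\Pi d_jd_j^\top\Pi\|=O(\Sigma)$ w.h.p. Hence $|x^\top(L'-\widetilde L)x|=O(\sqrt\Sigma)=o(\Sigma)$ for all unit $x\perp\xi$.

For small $\eta$, this bound together with (3), (7) and (8) verifies the hypotheses of Lemma 2. ∎

### 7.2 Necessary conditions

We need an exactly feasible version of the perturbation in [9], because some scores fail only through a tie.

**Lemma 4.** *Let $i\in C^*$, $j\notin C^*$ and $r\in[0,1]$. Let $U\succeq0$, $U\ge0$ be supported on the outside vertices, with $\operatorname{Tr}U<1$ and off-diagonal sum $r(K-1)$. For $0<t\le1-\operatorname{Tr}U$, put $t'=t(1-r)(K-1)/(K-t)$. There is a feasible $Z\ne Z^*$ such that, for every symmetric $L$ with zero diagonal,*
$$\tfrac12\langle L,Z-Z^*\rangle=-t\,e(i)+t'\big(e(j)-tL_{ij}\big)+t\langle L,U\rangle.\tag{10}$$

*Proof.* Let $x=\xi-t\mathbf e_i+t'\mathbf e_j$ and
$$Z=xx^\top+2tU+\big(2t(1-\operatorname{Tr}U)-t^2-t'^2\big)\mathbf e_j\mathbf e_j^\top.$$
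The last coefficient is nonnegative because $t'\le t$, so $Z\succeq0$ and $Z\ge0$. The trace is $K$. The off-diagonal sum differs from that of $Z^*$ by
$$-2t(K-1)+2t'(K-t)+2tr(K-1)=0.$$
The outside diagonal entries sum to $2t-t^2\le1$, so $Z$ is feasible. Expanding gives (10). ∎

The next two lemmas supply $i$, $j$ and $U$.

**Lemma 5.** *Let $\theta<1$, $D(P'\|P)\le(\theta+o(1))v$ and $K\operatorname{Var}_{P'}(\log\frac{dP'}{dP})=o(\log^2n)$. Let $\mathcal E\subset\mathcal X^{K-1}$ be permutation invariant, with probability at least $1/4$ under $P'^{\otimes(K-1)}$. Then w.h.p. some $i\in C^*$ has $(A_{il})_{l\in C^*\setminus\{i\}}\in\mathcal E$. The same holds for outside vertices, with $Q',Q,K$ in place of $P',P,K-1$.*

*Proof.* Fix $\theta'\in(\theta,1)$. Let $Y_i$ be the likelihood ratio of $P'^{\otimes(K-1)}$ to $P^{\otimes(K-1)}$ at row $i$, provided the row lies in $\mathcal E$ and the ratio is at most $n^{\theta'}$. Otherwise let $Y_i=0$. Chebyshev's inequality under $P'$ gives $\mathbb EY_i\ge1/4-o(1)$, and clearly $\mathbb EY_i^2\le n^{\theta'}$.

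Two rows share one entry. By symmetry and Bessel's inequality,
$$\operatorname{Cov}(Y_i,Y_l)=\operatorname{Var}\big(\mathbb E[Y_i\mid A_{il}]\big)\le\frac{\operatorname{Var}Y_i}{K-1}.$$
Thus $\operatorname{Var}\sum_iY_i\le2Kn^{\theta'}=o(K^2)$, and the sum is positive w.h.p. For outside vertices the rows are independent, and the same argument applies. ∎

**Lemma 6.** *Let $\theta<1$, $\rho=O(1)$, $r=\Omega(1/\log n)$ and $r^2\chi^2(R\|Q)\le(\theta+o(1))\delta^2$. Suppose $\pi=dR/dQ$ satisfies $r\pi=O(\frac nK\log^{-2/3}n)$ uniformly, and let $g:\mathcal X\to[0,1]$. Then w.h.p. there is $U$ as in Lemma 4 that vanishes on every edge with $\pi(A_{kl})=0$ and satisfies*
$$\langle g(A),U\rangle=r(K-1)\,Rg+O_P(1).$$

The proof is in Appendix D.

*Proof of Theorem 2.* Fix any sequence of scores. By hypothesis and Lemma 1, there is a regular configuration at some level $\theta<1$.

*Bounding the densities.* Trim $P'$ where $dP'/dP>\log n$, and $Q'$ where $dQ'/dQ>\log n$. With $\varphi(x)=x\log x-x+1$, the bound $\varphi(x)\ge x(\log x-1)$ shows that the removed mass is $O(v/\log\log n)$.

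If $r>0$, also trim $rR$ where its density exceeds $M_0=\frac nK\log^{-2/3}n$. Here $M_0\to\infty$, and the removed mass is $O(\delta^2/M_0)=o(v)$.

These density bounds survive a further trimming up to a factor $1+o(1)$. Since $x\log^2x=O((1+\log_+x)\varphi(x))$, they give the variance condition of Lemma 5.

*Bounding the score.* Choose $\tau=o(v)$ with $K\tau\to\infty$ and $\|P'-T\|_1=o(\tau)$. After an increasing affine transformation of $f$, its lower and upper $\tau$-quantiles under $P'$ are $0$ and $s\in\{0,1\}$. Let $g$ be $f$ clipped to $[0,s]$.

Choose $\omega_\pm:\mathcal X\to[0,1]$ with $P'\omega_\pm=\tau$ and
$$\mathbf 1_{f>s}\le\omega_+\le\mathbf 1_{f\ge s},\qquad\mathbf 1_{f<0}\le\omega_-\le\mathbf 1_{f\le0}.$$
Trim $\omega_+P'$ from $P'$ and $\omega_-T$ from $T$, obtaining $P''$ and $T''$. Then $f\le g$ almost surely under $P''$, and $f\ge g$ almost surely under $T''$. If $s=1$, then
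$$P''g=\frac{P'g-\tau}{1-\tau}\le P'g-\tau(1-P'g),\qquad T''g=\frac{Tg}{1-T\omega_-}\ge P'g+\tau P'g-o(\tau).$$
Rename the trimmed configuration $(P',Q',R,r)$. When $s=1$ it satisfies
$$(1-r)Q'g+rRg-P'g\ge(1-o(1))\tau.\tag{11}$$

*The competitor.* A sum of i.i.d. $[0,1]$-valued variables is at most its mean plus $8$ with probability at least $1/4$. This follows from Berry–Esseen if the variance of the sum is at least $16$, and from Chebyshev otherwise. The symmetric statement holds for the other tail.

By Lemma 5, w.h.p. there are:

- a vertex $i\in C^*$ with $f\le g$ on all its edges into $C^*$, and $\sum_{l\in C^*\setminus\{i\}}g(A_{il})\le(K-1)P'g+8$;
- a vertex $j\notin C^*$ with $f\ge g$ on all its edges into $C^*$, and $\sum_{l\in C^*}g(A_{jl})\ge KQ'g-8$.

If $r=1$, then $t'=0$ and any $j$ will do. Take $U=0$ if $r=0$, and take $U$ from Lemma 6 otherwise. Then $f\ge g$ on every edge where $U$ is positive.

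For the matrix $Z$ of Lemma 4, these sign conditions give $\langle L,Z-Z^*\rangle\ge\langle g(A),Z-Z^*\rangle$. If $s=0$, the right side is zero. If $s=1$, then by (10) and (11) it is at least
$$2t\big((1-o(1))K\tau-O_P(1)\big),$$
which is positive w.h.p. In both cases $Z^*$ is not the unique maximizer. ∎

**Remark 1.** If $\limsup\Gamma<1$, run this proof with $r=0$, starting from a law $P'=Q'$ supported where $\ell$ is finite. Use the score $\ell$ on that set, and require the two rows to lie in it. With $U=0$ and $t=1$, the matrix $Z$ represents the community obtained by swapping $i$ and $j$. So w.h.p. another community is at least as likely as $C^*$, and every estimator errs with probability at least $1/2-o(1)$.

*Proof of Theorem 4.* Uniformly in $\alpha$, $\int p^\alpha q^{1-\alpha}=e^{-\alpha(1-\alpha)\mu^2/2}+O(1/n)$. Hence $\Gamma\to\gamma$. Also $\ell(x)=\mu x-\mu^2/2+O(1/n)$ on $\mathbb R$, and $\ell(\star)=(1-o(1))\log n$.

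Fix $\theta,\kappa\in(0,1)$ and let $s=\sqrt{2\theta v}$. Apply Lemma 5 to $P'=\mathcal N(\mu-s,1)$ and $Q'=\mathcal N(s,1)$. The events are that the row is real with average at most $\mu-s$, and at least $s$, respectively. W.h.p. this gives $i\in C^*$ and $j\notin C^*$ with
$$\max\{e(i),-e(j)\}\le\big(4\gamma-4\sqrt{\gamma\theta}+o(1)\big)\log n.$$

W.h.p. some pair $k,l$ of outside vertices has label $\star$. Take $U=\frac\kappa2(\mathbf e_k+\mathbf e_l)(\mathbf e_k+\mathbf e_l)^\top$ and $r=\kappa/(K-1)$. As $t\downarrow0$, the right side of (10) divided by $t$ has a limit of at least
$$\big(\kappa-8\gamma+8\sqrt{\gamma\theta}-o(1)\big)\log n.$$
Since $\gamma<\gamma^*$, this is positive for $\theta$ and $\kappa$ close to one. ∎

## Appendix A. Bounds on spectral norms of random matrices

**Lemma 7** ([12, Section 4]). *Let $X$ be a symmetric $n\times n$ matrix with independent centered entries on and above the diagonal. Suppose $|X_{ij}|\le B$ and $\sum_j\mathbb EX_{ij}^2\le\sigma^2$ for all $i$. For every fixed $\eta>0$, w.h.p.*
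$$\|X\|\le(2+\eta)\sigma+C_\eta B\sqrt{\log n}.$$

**Lemma 8** ([15, Theorem 1.1]). *Let $X_j$ be independent positive semidefinite $k\times k$ matrices with $\|X_j\|\le B$ and $\|\sum_j\mathbb EX_j\|\le\nu$. For $t\ge\nu$,*
$$\mathbb P\Big\{\Big\|\sum_jX_j\Big\|\ge t\Big\}\le k\,(e\nu/t)^{t/B}.$$

## Appendix B. Useful facts on divergences

**Lemma 9.** *(a) If $T=(1-r)Q'+rR$, then*
$$\sqrt{D(T\|Q)}\le\sqrt{D(Q'\|Q)}+r\chi(R\|Q).$$
*(b) If $Q''$ is obtained from $Q'$ by removing mass $\tau$ and rescaling, then*
$$\sqrt{(1-\tau)D(Q''\|Q)}\le\sqrt{D(Q'\|Q)}+\sqrt\tau.$$

*Proof.* Let $\varphi(x)=x\log x-x+1$ and $\psi(x)=\operatorname{sgn}(x-1)\sqrt{\varphi(x)}$. Then $\sqrt{D(Q'\|Q)}$ is the $L^2(Q)$ norm of $\psi(dQ'/dQ)$.

The function $\psi$ is increasing, and $\psi''=(2\varphi-x\log^2x)/(4x\psi^3)$. The numerator vanishes at $1$ and has derivative $-\log^2x$, so $\psi$ is concave. Also $|\sqrt x-1|\le|\psi(x)|\le|x-1|$.

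(a) Let $y=(1-r)x+rz$ with $x,z\ge0$. Concavity gives $\psi(y)\ge-|\psi(x)|-r|z-1|$. In the other direction, $y\le\max(x,1)+r|z-1|$, and $\psi'\le1$ on $[1,\infty)$. Hence $|\psi(y)|\le|\psi(x)|+r|z-1|$. Apply Minkowski's inequality.

(b) For $0\le y\le x\le1$, concavity gives $\psi(x)-\psi(y)\le\psi(x-y)-\psi(0)\le\sqrt{x-y}$. It follows that $|\psi(y)|\le|\psi(x)|+\sqrt{x-y}$ for all $0\le y\le x$. Apply Minkowski's inequality with $y$ the density left after the removal, and note that $Q\varphi(y)=(1-\tau)D(Q''\|Q)+\varphi(1-\tau)$. ∎

*Proof of Lemma 1.* If $\rho\to\infty$, then $\delta^2=o(v)$. By Lemma 9(a) we may replace $(Q',r)$ by $(T,0)$.

Otherwise we may assume that $\rho=O(1)$, so $v=O(\delta^2)$, and that $r$ converges. Let $Q''$ have density proportional to $\min(dQ'/dQ,2)$. Since $(x-2)_++(\min(x,2)-1)^2=O(\varphi(x))$, both $\|Q''-Q'\|_1$ and $\chi^2(Q''\|Q)$ are $O(v)$.

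Put $u=1-r$ if $r\to1$, and $u=1/\log n$ otherwise. Replace $rR$ by $rR+uQ''$, and $r$ by $r+u$. This changes $T$ by $O(uv)=o(v)$ and increases $r\chi(R\|Q)$ by $O(u\sqrt v)=o(\delta)$. The result is regular.

Now trim a regular configuration. The distance $\|P'-T\|_1$ remains $o(v)$. The weight $r$ changes by $o(v)$, and not at all if it is $0$ or $1$. Lemma 9(b) preserves the two Kullback–Leibler bounds, since $1-r=\Omega(1)$ whenever $Q'$ carries weight.

If $r>0$, let $h'\le h$ be the densities of $rR$ after and before the removal. Pointwise, $(h'-r)^2\le(h-r)^2+2r(h-h')$. So the variance grows by at most $o(v)=o(\delta^2)$, and rescaling multiplies it by $1+o(1)$. ∎

## Appendix C. Proofs of the corollaries

*Proof of Corollary 1.* The two upper bounds on $\Lambda$ come from $r=0$, and from $(r,R,Q')=(1,P,Q)$. If the maximum in (2) is at most $\theta$, then Lemma 9(a) gives $D(T\|Q)\le\theta v(1+2/\sqrt\rho)^2$. This proves the upper bound on $\Gamma$.

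Now let $|\ell|\le M$ and $P\ne Q$, and allow constants to depend on $M$. Put $\Psi(\alpha)=\log Qe^{\alpha\ell}$ and $V=\operatorname{Var}_Q\ell$. Let $T_\alpha$ have $Q$-density $t_\alpha=e^{\alpha\ell-\Psi(\alpha)}$.

These densities are bounded above and below for $\alpha\in[0,1]$. Hence $\Psi''\asymp V$ and $\|\partial_\alpha t_\alpha\|_{L^2(Q)}=O(\sqrt V)$. Moreover
$$D(T_\alpha\|Q)=\int_0^\alpha u\Psi''(u)\,du,\qquad D(T_\alpha\|P)=\int_\alpha^1(1-u)\Psi''(u)\,du.$$
These agree at a point $a$ bounded away from $0$ and $1$, where both equal $\mathrm{Ch}(P,Q)\asymp V$.

For small $s$, take $T=T_{a+s}$, $Q'=T_{a-s}$ and $r=4Ms$. Since $|\partial_\alpha\log t_\alpha|\le2M$, the function $t_{a+s}-(1-r)t_{a-s}$ is nonnegative. It serves as the density of $rR$ and has standard deviation $O(s\sqrt V)$.

The first two terms of (2) are then at most $(1-\Omega(s))\Gamma$, and the third is $O(s^2\rho\Gamma)$. Taking $s$ to be a small multiple of $\min(1,\rho^{-1/2})$ gives $\Gamma/\Lambda\ge1+\Omega(\min(1,\rho^{-1/2}))$. Finally, $\chi^2(P\|Q)=O(V)$ gives $\Gamma/\Lambda=\Omega(1/\rho)$. The two bounds together prove the claim. ∎

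*Proof of Corollary 2.* Write $\mu=2s+\sqrt\theta\,\delta$ with $s=\sqrt{2\theta v}$ and $\theta\le(1-\epsilon)^2$. Take
$$r=1/\log n,\qquad Q'=\mathcal N(s,1),\qquad R=\mathcal N(s+\sqrt\theta\,\delta/r,\,1).$$
Then $D(Q'\|Q)=\theta v$ and $r^2\chi^2(R\|Q)=(\theta+o(1))\delta^2$. The mixture $T$ has mean $\mu-s$, so
$$D(T\|P)=s^2/2+D\big(T\,\|\,\mathcal N(\mu-s,1)\big).$$
The last term is at most the corresponding $\chi^2$-divergence, which is $O((\delta/r)^4)=o(v)$ because the means match. Hence $\Lambda\le\theta+o(1)$, and Theorem 2 applies. ∎

*Proof of Corollary 3.* On a binary alphabet, every score with $Pf>Qf$ is equivalent to the stated one. So it suffices to compare $\Lambda$ with $1$.

Measure Bernoulli means in units of $\log^2n/n$. Then $\mathcal P_\theta$ and $\mathcal Q_\theta$ are intervals, whose limiting endpoints are continuous in $\theta$. At $\theta=1$, the relevant endpoints of the two Kullback–Leibler balls tend to $\gamma_1$ and $\gamma_2$. The constraint on the mean $z\ge0$ of $R$ tends to $r|z-b|\le\Delta:=2\sqrt b/\rho$.

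If $a>b$, the upper endpoint of $\mathcal Q_1$ tends to
$$\sup_{0<r\le1}\{(1-r)\gamma_2+rb+\Delta\}=\gamma_2+\Delta.$$
If $0<a<b$, the lower endpoint tends to
$$\min_{0\le r\le1}\{(1-r)\gamma_2+(rb-\Delta)_+\}=\gamma_2(1-\Delta/b)_+.$$
Comparing with $\gamma_1$ gives the first two rows.

If $a=0$, finiteness of (2) forces $T=P$. Then either $Q'=P$, or $r=1$ and $R=P$. So $\Lambda\to\min\{\rho b,\rho^2b/4\}$. ∎

## Appendix D. Proof of Lemma 6

Indices range over the $m=n-K$ outside vertices. Put $a=r(K-1)$ and $\beta=a/m$. The hypotheses give
$$\beta=n^{-o(1)},\qquad\beta=O(1/\log n),\qquad\beta\pi=O(\log^{-2/3}n),\qquad m\beta^2\chi^2(R\|Q)\le4\theta+o(1).$$

Define Chebyshev polynomials by $\mathsf p_0=1$, $\mathsf p_1=x$ and $\mathsf p_{k+1}=x\mathsf p_k-\mathsf p_{k-1}$. They satisfy $\mathsf p_k\mathsf p_l=\mathsf p_{|k-l|}+\mathsf p_{|k-l|+2}+\dots+\mathsf p_{k+l}$. Therefore
$$\frac{(\mathsf p_0+\dots+\mathsf p_d)^2}{d+1}=\sum_{k=0}^{2d}c_k\mathsf p_k,\qquad c_k\ge0,\quad c_0=1,\quad c_1=\frac{2d}{d+1}.\tag{12}$$
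Fix $d$ and $\kappa<1$ with $\kappa c_1>2\sqrt\theta$.

We may assume that $m\beta^2\chi^2(R\|Q)=(\kappa c_1)^2$. To arrange this, attach an independent uniform sign $\varsigma$ to each label, and replace $\pi$ by $\pi(1+\vartheta\varsigma)$ for a suitable $\vartheta=o(1)$. This changes neither $Rg$ nor the zero set of $\pi$. Now $\chi^2(R\|Q)=n^{-1+o(1)}$.

Let $H$ have zero diagonal and
$$H_{ij}=\frac{\beta\,(\pi(A_{ij})-1)}{\kappa c_1}.$$
Its entries are centered with variance $1/m$. They satisfy $H_{ij}\ge-O(\beta)$ and $|H_{ij}|\le\epsilon_0=O(\log^{-2/3}n)$.

**Step 1: a nearly positive semidefinite matrix.** By Lemma 7 and Bernstein's inequality, w.h.p. $\|H\|=O(1)$ and $\max_i|\sum_jH_{ij}^2-1|=o(1)$.

The *weight* of a walk is the product of the entries of $H$ along it. Let $N_k(i,j)$ be the total weight of non-backtracking walks of length $k$ from $i$ to $j$, with $N_0=\mathbf I$. Let $N_k^{[s]}$ be the same sum with the first factor raised to the power $s$. Separating the walks that backtrack at their second step gives, for $k\ge1$,
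$$N_{k+1}^{[s]}=H^{\circ s}N_k-\operatorname{diag}\Big(\sum_jH_{ij}^{s+1}\Big)N_{k-1}+N_{k-1}^{[s+2]}.$$
Here $H^{\circ s}$ is the entrywise power, and the last term is absent when $k=1$.

For $s\ge3$, the absolute row sums of $H^{\circ s}$ are $O(\epsilon_0)$. Induction on $k$ gives $\|N_k^{[s]}\|=o(1)$ for $s\ge3$, and $\|N_k-\mathsf p_k(H)\|=o(1)$. Since (12) is a square,
$$X^0:=\beta\mathbf J+\kappa\sum_{k=0}^{2d}c_kN_k\succeq-o(1)\,\mathbf I.$$
Off the diagonal,
$$X^0_{ij}=\beta\pi(A_{ij})+W_{ij},\qquad W=\kappa\sum_{k\ge2}c_kN_k.$$

**Step 2: moment bounds.** Let $S_k$ be the part of $N_k$ coming from self-avoiding paths, and write $W=\kappa\sum_{k\ge2}c_kS_k+E$.

A product of entries of $H$ involving $b$ distinct edges has expectation at most $m^{-b}$ in absolute value. A connected graph on $h$ vertices has at least $h-1$ edges, and at least $h$ if it contains a cycle. Every non-backtracking walk that repeats a vertex contains a cycle. Summing over the finitely many ways in which walks can overlap gives
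$$\mathbb E\,S_k(i,j)^2=O(1/m),\qquad\mathbb E\|E\|_F^2=O(1).\tag{13}$$

We next bound the lower tail of $S=S_k(i,j)$ for $k\ge2$ and $i\ne j$. Write $S=\sum_\omega w_\omega$ as a sum of path weights, and put $F_l=S^l-\sum_\omega w_\omega^l$ for $l=2,3$. Each term of $F_l$ involves two distinct paths from $i$ to $j$, and hence a cycle. So $\mathbb EF_l^2=O(m^{-2})$.

A negative path weight has a negative factor and at least one other factor. Thus $w_\omega\ge-\beta'$ for some $\beta'=O(\beta\epsilon_0)=o(\beta)$, and
$$S^2(S+\beta')=F_3+\beta'F_2+\sum_\omega w_\omega^2(w_\omega+\beta')\ge F_3+\beta'F_2.$$
For fixed $\eta>0$ and large $n$, the event $S<-\eta\beta$ therefore implies $|S|^3\le2|F_3+\beta'F_2|$. It follows that
$$\mathbb E\big[|S|;\,S<-\eta\beta\big]=O(\beta^{-5}m^{-2}).\tag{14}$$

**Step 3: repairing the entries.** Let $\mathcal B$ be the set of pairs $i\ne j$ with $\pi(A_{ij})<1/2$ or $W_{ij}<-\beta/2$. We claim that
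$$\sum_{(i,j)\in\mathcal B}|W_{ij}|=o_P(m).\tag{15}$$

The event $\pi(A_{ij})<1/2$ has probability at most $4\chi^2(R\|Q)=n^{-1+o(1)}$. It is independent of $S_k(i,j)$ for $k\ge2$. By (13), and Cauchy–Schwarz for $E$, such pairs contribute $O_P(n^{1/2+o(1)})$.

If $W_{ij}<-\beta/2$, one of its $2d$ summands is at most $W_{ij}/(2d)<-\beta/(4d)$. As $c_k\ge0$, (14) shows that the summands $\kappa c_kS_k$ contribute $O_P(\beta^{-5})$ in this way. The summand $E$ contributes $O(\|E\|_F^2/\beta)$. Both are $O_P(n^{o(1)})$, which proves (15).

Form $X$ from $X^0$ as follows. Delete $W_{ij}$ at every pair in $\mathcal B$, add $\sum_{j:(i,j)\in\mathcal B}|W_{ij}|$ to the $i$th diagonal entry, and add the $o(1)\mathbf I$ of Step 1. The first two changes together are diagonally dominant, so $X\succeq0$.

By the definition of $\mathcal B$, we have $X\ge0$, and $X_{ij}=0$ whenever $\pi(A_{ij})=0$. By (13) and (15), $\operatorname{Tr}X=(\kappa+o_P(1))m$.

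**Step 4: the objective.** By Chebyshev's inequality,
$$\beta\sum_{i\ne j}g(A_{ij})\pi(A_{ij})=ma\,Rg+O_P(m).$$

For $k\ge2$, each term of $\sum_{i\ne j}g(A_{ij})S_k(i,j)$ is a path together with its closing edge. The product of two such terms has mean zero unless they have the same vertex set. There are $O(m^{k+1})$ pairs with the same vertex set, and each contributes at most $m^{-k}$ by Cauchy–Schwarz. So this sum is $O_P(\sqrt m)$.

The matrix $E$ contributes at most $m\|E\|_F=O_P(m)$, and the deletions contribute $o_P(m)$. Hence
$$\langle g(A),X\rangle=m\big(a\,Rg+O_P(1)\big).$$
Taking $g\equiv1$ shows that the off-diagonal sum of $X$ is $m(a+O_P(1))$.

Let $U$ be $X$ rescaled to have off-diagonal sum exactly $a$. Since $a\to\infty$, we get $\operatorname{Tr}U=\kappa+o_P(1)$, which is below one w.h.p., and $\langle g(A),U\rangle=a\,Rg+O_P(1)$. ∎
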